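# Sample Splitting Is Asymptotically Optimal for ReLU Networks at Every Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed splitting ratio, hold-out validation selects a nearly best model when all candidates are misspecified, but fails when two nested linear models are correct. We show that ReLU networks are not subject to this distinction. Consider least squares networks with bounded weights and Lipschitz constants, on a geometric grid of widths that may extend to overparameterized ones. The loss of the selected network, divided by the smallest loss, tends to one uniformly over all bounded regression functions. No misspecification, identifiability or smoothness condition is needed. With $n$ training observations, a validation set of larger order than $n/\log n$ suffices, and this order is sharp. For analytic activation functions, no selection rule has this property at a fixed splitting ratio. The proof rests on a lower bound for the loss of least squares that holds, at every regression function, for all candidates but one.

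## 1. Introduction

The size of a neural network is usually chosen by training several networks on one part of the sample and comparing them on the other. Gong and Zhang (2023) proposed this practice as an explanation for the success of neural networks. They proved that the selected network is asymptotically optimal, meaning that its loss divided by the smallest candidate loss tends to one. Their theorem assumes a fixed candidate set, root-$n$ convergence of the weights, and an approximation error of larger order than $n^{-1/2}$. It therefore excludes targets that a candidate represents exactly or almost exactly.

General oracle inequalities relax these conditions but do not remove them (Györfi et al., 2002; van der Vaart et al., 2006). With $M$ candidates and $n_2$ validation observations, they give optimality when the smallest loss is of larger order than $(\log M)/n_2$. This fails at a fixed splitting ratio as soon as one candidate attains the parametric rate.

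For linear models the obstruction is real. If two nested models are correct, the validation fraction must tend to one (Shao, 1993, 1997). Yang (2007) showed that a fixed ratio can suffice when one of two procedures is known to converge more slowly than the parametric rate. The appropriate ratio is thus understood to depend on whether the problem is parametric (Ding et al., 2018). Special procedures adapt to both cases at a fixed truth (Zhang and Yang, 2015), but such guarantees are typically not uniform (Leeb and Pötscher, 2005; Yang, 2005).

A separate literature studies redundant units. Following Hartigan (1985), Fukumizu (2003) proved a $\log n$ lower bound for the likelihood ratio of a fixed network with redundant units and unbounded weights. For smooth activations and compact parameter sets, the likelihood ratio remains tight (Watanabe, 2009; Rynkiewicz, 2010). For ReLU networks with $W$ parameters, the usual upper bound on estimation error is $W\log n/n$ (Schmidt-Hieber, 2020). Deng et al. (2026) match it in the minimax sense up to the logarithm, and Kur and Rakhlin (2021) give general lower bounds for least squares. To analyze selection, we need a lower bound on the prediction loss at each individual regression function.

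In this paper we prove such a bound and deduce that sample splitting is asymptotically optimal uniformly over all bounded regression functions. The mechanism is as follows. Spare ReLU units can place narrow bumps at many locations, and least squares uses them to fit noise. The resulting loss is at least of order $\log n/n$, which a validation set can detect. At most one candidate is large enough to approximate the target and yet has no spare units.

Several ingredients have precedents. The use of many nearly independent bumps is the idea of Hartigan and Fukumizu. Locating a least squares estimator by comparing its criterion at different radii follows Chatterjee (2014). Local perturbations of Lipschitz networks are used for sup-norm rates in arXiv:2612.09358. Our first construction adapts the alternating-slope device of Yun et al. (2019).

Section 2 introduces the setting, Section 3 gives the main results, and Section 4 shows their sharpness. Section 5 concludes. The constructions and proofs are in the Appendices.

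## 2. Preliminaries

We have $n$ training observations $(X_i,Y_i)$ and $n_2$ validation observations $(X_i^v,Y_i^v)$. All are independent copies of $(X,Y)$, where
$$X\in[0,1]^p,\qquad Y=f_0(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0 .$$
Write $\|f\|^2=Ef(X)^2$. Supremum norms are taken over the cube, and Lipschitz constants refer to the norm $|x|_1=\sum_a|x_a|$.

A network of depth $D$ and width $k$ has $D$ fully connected hidden layers of $k$ ReLU units and an affine output. The candidate hyperparameters are $\lambda_j=(D_j,k_j,B_j,\ell_j)$, $j=1,\dots,M$, and may depend on $n$. To form the class $\mathcal F_j$, take the networks of depth $D_j$ and width $k_j$ with weights and biases in $[-B_j,B_j]$, clip their outputs to $[-2,2]$, and keep the functions that are $\ell_j$-Lipschitz. Let $W_j$ be the number of parameters. For bounded depth, $W_j\asymp k_j^{\min(D_j,2)}$.

The trained network $\hat f_j$ is any measurable minimizer over $\mathcal F_j$ of
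$$S(f)=\sum_{i=1}^n\{Y_i-f(X_i)\}^2 .$$
Its prediction loss and the approximation error of its class are
$$L_j=\|\hat f_j-f_0\|^2,\qquad A_j=\min_{f\in\mathcal F_j}\|f-f_0\|^2 .$$
Both minima exist by compactness. Sample splitting selects
$$\hat\jmath=\operatorname*{argmin}_{1\le j\le M}\ \sum_{i=1}^{n_2}\{Y_i^v-\hat f_j(X_i^v)\}^2,$$
with ties resolved in favor of the smaller index.

## 3. Theoretical Results

Fix $K\ge1$ and $\theta>1$. Positive constants $c,C$ may change between lines. They depend only on $p$, $K$, $\theta$ and, where it appears, the exponent $\kappa$ of Theorem 2. Limits are taken as $n\to\infty$.

### 3.1 Optimality of the Selected Network

**Assumption 1.** The density of $X$ lies in $[1/K,K]$, and $\|f_0\|_\infty\le1$. Moreover, $E(\varepsilon^2\mid X)\ge1/K$ and $E(e^{|\varepsilon|/K}\mid X)\le2$.

Let $\mathcal P$ be the set of these distributions. Apart from its bound, $f_0$ is an arbitrary measurable function. The assumption allows heteroscedastic noise, including binary responses whose probabilities stay away from zero and one.

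We call candidate $j$ *small* if $W_j\le n^{1/4}$ and *large* otherwise.

**Assumption 2.**

(i) For $j\ge2$, we have $k_j\ge\max(k_{j-1}+3,\ \theta k_{j-1})$, $\ell_j\ge\theta\ell_{j-1}$, $D_j\ge D_{j-1}$ and $B_j\ge B_{j-1}$.

(ii) For every $j$, we have $1\le D_j\le K$, $1\le k_j\le n^K$, $2\le B_j\le n^K$ and $1\le\ell_j\le n^{1/(2p)}$.

(iii) Every large candidate satisfies $D_j\ge3$ and $\log^5n\le\ell_j\le B_j$.

Assumption 2 concerns only the analyst's choices. It implies that the classes are nested and that $M\le C\log n$. Two examples satisfy it for large $n$.

- Fix $D$ and $B\ge2$, and set $\ell_j=B(Bk_j)^D$, so that the Lipschitz constraint is vacuous. Any grid of widths as in (i) is allowed up to $n^\alpha$, where $\alpha<\min\{1/8,1/(2pD)\}$. This includes fixed grids such as $\{5,10,20\}$.
- Fix $D\ge3$, take all widths $4,8,16,\dots$ up to $n$, and set $B_j=\ell_j=2k_j^{1/(3p)}$. The largest candidate then has of order $n^2$ parameters.

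**Theorem 1.** *Let $\omega_n=n_2\log n/n$. Under Assumption 2, for all sufficiently large $n$ and all $0<\eta\le1$,*
$$\sup_{P\in\mathcal P}\ \Pr\Big\{L_{\hat\jmath}>(1+\eta)\min_jL_j\Big\}\le Ce^{-c\eta^2\omega_n}+\frac1n. \tag{1}$$
*Furthermore, if $\omega_n/\log\log n\to\infty$, then*
$$\sup_{P\in\mathcal P}\ \frac{E\,L_{\hat\jmath}}{E\min_jL_j}\longrightarrow1. \tag{2}$$

At any fixed splitting ratio, the loss ratio is therefore $1+O_p(1/\sqrt{\log n})$ and (2) holds. The validation fraction may even tend to zero. Because the result is uniform, it covers correctly specified targets, misspecified targets, and sequences of targets approaching a candidate class at any speed.

### 3.2 A Two-Sided Error Decomposition

The loss of a network is usually bounded above by its approximation error plus an estimation term. The next result shows that, for small candidates, this decomposition is also a lower bound at every regression function, with at most one exception. Put $A_0=\infty$ and
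$$v_j=\min(W_j,n^{1/4})\log n .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\kappa\ge1$. There is a constant $c_0>0$ with the following property. Call $j$ critical if*
$$nA_j\le c_0v_j<nA_{j-1}.$$
*At most one index is critical. For sufficiently large $n$, with probability at least $1-n^{-\kappa}$,*
$$L_j\le C\Big(A_j+\frac{W_j\log n}{n}\Big)\quad\text{for every }j, \tag{3}$$
$$L_j\ge c\Big(A_j+\frac{W_j\log n}{n}\Big)\quad\text{for every small noncritical }j, \tag{4}$$
$$L_j\ge\frac{\log^2n}{n}\quad\text{for every large noncritical }j. \tag{5}$$

Inequality (3) is standard, and the contribution is (4) and (5). In particular, the logarithm in the usual risk bound is a real cost of least squares. The critical candidate may attain the parametric rate, but no second candidate can. This excludes the situation that defeats sample splitting in linear models.

The same split can also identify the smallest correct candidate.

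**Corollary 3.** *Under Assumption 2 there is a constant $C_*$ with the following property. Fix $P\in\mathcal P$ and an index $j$ such that $\lambda_1,\dots,\lambda_j$ do not depend on $n$ and $A_j=0<A_{j-1}$. Suppose that $j=M$ or $W_{j+1}\ge C_*W_j$. If $\omega_n\to\infty$, then $\Pr(\hat\jmath=j)\to1$.*

## 4. Sharpness of the Results

In this section the density of $X$ is fixed and lies in $[1/K,K]$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. First, the validation size required by (1) cannot be reduced.

**Theorem 4.** *Take any two fixed candidates satisfying Assumption 2. If $n_2=O(n/\log n)$, then*
$$\liminf_{n\to\infty}\ \sup_{\|f_0\|_\infty\le1}\Pr\Big\{L_{\hat\jmath}\ge2\min_jL_j\Big\}>0 .$$

Second, the activation matters. Replace ReLU by a real analytic function, such as tanh, softplus or GELU. Let $\mathcal G_1,\dots,\mathcal G_M$ be the classes given by finitely many fixed architectures with parameters in $[-B,B]$. These classes are uniformly bounded and Lipschitz, so we impose no clipping or further constraint. Define $\hat f_j$ and $L_j$ as before.

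**Theorem 5.** *Suppose that $\mathcal G_1\subset\mathcal G_2$ and that $\mathcal G_2\setminus\mathcal G_1$ contains a function $f^\circ$ with $\|f^\circ\|_\infty\le1/2$. If $n_2=O(n)$, then for every selection rule $\tilde\jmath$ based on both samples and every $R>1$,*
$$\liminf_{n\to\infty}\ \sup_{\|f_0\|_\infty\le1}\Pr\Big\{L_{\tilde\jmath}>R\min_jL_j\Big\}>0 .$$

Thus ordinary sample splitting achieves for ReLU networks what no rule achieves for analytic ones. This comparison concerns selection and does not say that ReLU networks predict better. The best ReLU candidate is easier to find because its larger rivals overfit more.

## 5. Conclusion

For least squares ReLU networks on a geometric grid, one splitting ratio is asymptotically optimal for all bounded regression functions. There is no need to know whether the problem is parametric. The number of candidates and their dimensions may diverge, an extension proposed by Gong and Zhang (2023).

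Their framework allows other training algorithms and unordered candidates, whereas our proof uses global least squares and nested classes. It does not cover local minima found by gradient descent, or grids containing consecutive widths. As in their work, the benchmark is the best network fitted to the training part of the sample.

## Appendix A. Two Network Constructions

The networks in this appendix are unclipped and have zero output bias. Nonnegative quantities pass unchanged through ReLU units, so extra layers can be added without increasing the width. Both lemmas produce sums of nonnegative 1-Lipschitz bumps with disjoint supports. Such sums are 1-Lipschitz.

**Lemma A.1.** *Let $D,m,N\ge1$. Put $J=m$ if $D=1$ and $J=m^2$ otherwise, and let $h=1/(4JN)$. There are $JN$ disjoint open intervals of length $2h$ in $[0,1]$, arranged in $J$ groups of $N$, with the following property. For any choice of one interval from each group, with centers $t_1,\dots,t_J$, the function*
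$$x\mapsto\sum_{g=1}^J(h-|x_1-t_g|)_+$$
*is a network of depth $D$ and width $3m$ with parameters in $[-2,2]$.*

**Proof.** Let $I_i=[(2i-2)/(2m),(2i-1)/(2m)]$ for $i=1,\dots,m$. Divide each $I_i$ into $J/m$ equal blocks and each block into $N$ equal intervals. The blocks are the groups. For $D=1$, use
$$(h-|y|)_+=(y+h)_+-2y_++(y-h)_+. \tag{6}$$

For $D\ge2$, let $t_{il}$ be the chosen center in block $l$ of $I_i$. Define $\phi_l(t)=(-1)^i(t-t_{il})$ on $I_i$. Interpolate linearly across the gaps, and keep $\phi_l$ constant after $I_m$.

The values at the two ends of a gap have the same sign, and their magnitudes lie in $[h,1/(2m)]$. Hence $|\phi_l|\ge h$ outside the $I_i$, and all slopes lie in $[-1,1]$. It follows that
$$(h-|\phi_l(x_1)|)_+=\sum_{i=1}^m(h-|x_1-t_{il}|)_+ .$$
Each $\phi_l(x_1)$ is an affine function, with coefficients in $[-2,2]$, of the same $2m$ units $(x_1-i/(2m))_+$, $0\le i<2m$. Applying (6) to each $\phi_l$ uses $3m$ units in the second layer. ∎

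**Lemma A.2.** *Let $D\ge3$, $q\ge1$ and $r=1/(4q^2)$. There are $q^{2p}$ disjoint open $|\cdot|_1$-balls of radius $r$ in the cube with the following property. For every subset $Z$ of their centers, $\sum_{z\in Z}(r-|x-z|_1)_+$ is a network of depth $D$ and width $4pq^p$ with parameters bounded by $\max(2,p)$.*

**Proof.** Divide the cube into $q^p$ cells of side $1/q$. The *core* of a cell is the concentric cube of half the side. Let $\psi$ apply $t\mapsto\operatorname{dist}(t,(2/q)\mathbb Z)$ to each coordinate. It maps every cell isometrically onto $[0,1/q]^p$. Divide the core of that cell into $q^p$ equal cubes, with centers $z_l$. Our balls are centered at the preimages of the $z_l$ under $\psi$.

Let $d_i(x)$ be the $|\cdot|_1$-distance to the core of cell $i$, and put $\alpha_i=(r-d_i)_+$. This function equals $r$ on that core and vanishes outside the interior of the cell. For any set $E_l$ of cells, consider
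$$\Big(\sum_{i\in E_l}\alpha_i(x)-|\psi(x)-z_l|_1\Big)_+. \tag{7}$$
Since $\sum_i\alpha_i\le r$, this can be nonzero only when $|\psi(x)-z_l|_1<r$, which places $x$ in a core. So (7) is exactly the sum of the bumps with index $l$ in the cells of $E_l$.

The first layer consists of the $4pq$ units $(x_a-i/(4q))_+$, with $1\le a\le p$ and $0\le i<4q$. Every $d_i$ and every coordinate of $\psi$ is affine in these units. The second layer computes the $q^p$ functions $\alpha_i$, and uses $2pq$ further units for the absolute values in (7). The third layer computes (7) for each $l$. The parameter bound follows from these expressions. ∎

## Appendix B. Proof of Theoretical Results

We write "w.h.p." for probability $1-O(n^{-\kappa-1})$. In B.1–B.3, all bounds and $o(\cdot)$ terms are uniform over Assumptions 1 and 2. Define
$$\Delta(f)=\sum_i(f-f_0)^2(X_i),\qquad \Gamma(u)=2\sum_i\varepsilon_iu(X_i)-2\sum_iu(X_i)^2 .$$
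Expanding squares and using $2|ab|\le a^2+b^2$ gives
$$\Gamma(u)-\Delta(f)\ \le\ S(f)-S(f+u)\ \le\ 2\sum_i\varepsilon_iu(X_i)+\Delta(f). \tag{8}$$
For nonrandom $f$ with $\|f\|_\infty\le2$ and $t>n\|f-f_0\|^2$, Chernoff's inequality gives
$$\Pr\{\Delta(f)\ge t\}\le\big(e\,n\|f-f_0\|^2/t\big)^{t/9}. \tag{9}$$

### B.1 Supporting Lemmas

**Lemma B.1.** *If $u$ is $2\ell$-Lipschitz and $\ell\ge1$, then $\min(\|u\|_\infty,1)^{p+2}\le C\ell^p\|u\|^2$. Consequently, every $f\in\mathcal F_j$ with $\|f-f_0\|^2\le n^{-2/3}$ satisfies $\|f\|_\infty\le1+o(1)$.*

**Proof.** Let $b=\min(\|u\|_\infty,1)$. Near a maximizer of $|u|$, we have $|u|\ge b/2$ on a set of probability at least $c(b/\ell)^p$. This proves the first claim. For the second, apply it to $(|f|-1)_+\le|f-f_0|$ and use $\ell_j^p\le\sqrt n$. ∎

**Lemma B.2.** *Let $f^*\in\mathcal F_j$ be nonrandom and let $H=W_j\log n$. W.h.p., every $f\in\mathcal F_j$ satisfies*
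$$\begin{aligned}S(f^*)-S(f)\le{}&n\|f^*-f_0\|^2-n\|f-f_0\|^2\\&+C\sqrt{nH}\,\|f-f^*\|+CH\|f-f^*\|_\infty+1/n .\end{aligned} \tag{10}$$
*For a single nonrandom $f\in\mathcal F_j$, one may take $H=\log n$.*

**Proof.** Put $u=f-f^*$. The left side is a sum of $n$ independent copies of $U=u(X)\{2Y-f(X)-f^*(X)\}$, and its mean is the first line of the right side. Since $|U|\le|u(X)|(2|\varepsilon|+6)$,
$$E|U|^s\le s!\,C^s\|u\|^2\|u\|_\infty^{s-2}\qquad(s\ge2).$$
By Bernstein's inequality, the centered sum is at most $C\sqrt{nx}\,\|u\|+Cx\|u\|_\infty$ with probability at least $1-e^{-x}$. Taking $x=C\log n$ proves the claim for a single function.

The map from parameters to functions is $n^C$-Lipschitz in the supremum norm. Hence, for any fixed $a$, the class $\mathcal F_j$ has an $n^{-a}$-net of log-cardinality $O(W_j\log n)$. Take a union bound over this net with $x=CH$. Since $\max_i|\varepsilon_i|\le C\log n$ w.h.p., a sufficiently large $a$ makes the total discretization error at most $1/n$. ∎

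**Lemma B.3.** *Let $1/\rho$ be a positive integer. W.h.p., every $2\ell$-Lipschitz function $u$ satisfies*
$$\sum_i\varepsilon_iu(X_i)\le C\sqrt n\,\|u\|\,\rho^{-p/2}\log n+C\ell\rho n .$$

**Proof.** Partition the cube into cubes $Q$ of side $\rho$, and let $u_Q$ be the Lebesgue average of $u$ on $Q$. Then $|u-u_Q|\le2p\ell\rho$ on $Q$, and $\sum_Qu_Q^2\le K\rho^{-p}\|u\|^2$.

Let $n_Q$ be the number of training inputs in $Q$, and let $e_Q$ be the sum of their errors. At most $n$ cubes are occupied. Bernstein's inequality, applied conditionally on the inputs, shows that w.h.p. $|e_Q|\le C\sqrt{n_Q}\log n$ for every $Q$ and $\sum_i|\varepsilon_i|\le Cn$. Thus $\sum_Qe_Q^2\le Cn\log^2n$. Apply the Cauchy–Schwarz inequality to $\sum_Qu_Qe_Q$, and bound the remainder by $2p\ell\rho\sum_i|\varepsilon_i|$. ∎

For $j\ge2$, call an unclipped network $u$ *spare* if:

- it has depth $D_j$ and width at most $k_j-k_{j-1}$;
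- its parameters lie in $[-B_j,B_j]$, and its output bias is zero;
- it is $(\ell_j-\ell_{j-1})$-Lipschitz, and $\|u\|_\infty\le1/2$.

If $f\in\mathcal F_{j-1}$ and $\|f\|_\infty\le3/2$, then $f+u\in\mathcal F_j$ for every spare $u$. Indeed, clipping is inactive, and the two networks can be placed side by side.

Put $V_j=(\ell_j^2n)^{p/(p+2)}$, so that $n^{1/3}\le V_j\le n^{(p+1)/(p+2)}$. Let $G_j=v_j$ for small candidates, and $G_j=\max\{v_j,\min(W_j,V_j)\}$ for large ones.

**Lemma B.4.** *There is $c_1>0$ such that, for each $j\ge2$, w.h.p. some spare network satisfies $\Gamma(u)\ge c_1G_j$.*

**Proof.** Consider at most $n$ nonrandom functions $T$ with values in $[0,1]$, disjoint supports and $\|T\|^2\asymp\mu$, where $n\mu\ge n^c$. By Chernoff's inequality, w.h.p. $\sum_iT(X_i)^2\asymp n\mu$ for all of them. Condition on such inputs.

The sums $Z_T=\sum_i\varepsilon_iT(X_i)$ are then independent. Each has variance at least $c_2^2n\mu$, and its summands have total third absolute moment at most $Cn\mu$. For $z\ge1$, call $T$ *good* if $Z_T\ge c_2z\sqrt{n\mu}$. By the Berry–Esseen theorem,
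$$\Pr(T\text{ is good})\ge1-\Phi(z)-C(n\mu)^{-1/2}, \tag{11}$$
where $\Phi$ is the standard normal distribution function.

Let $u$ be $a=c_3z/\sqrt{n\mu}$ times a sum of $J'$ good functions. For every sufficiently small constant $c_3$,
$$\Gamma(u)\ge J'z^2(2c_2c_3-Cc_3^2)\ge c_2c_3J'z^2 . \tag{12}$$
We use this twice.

*Gain of order $v_j$.* Apply Lemma A.1 with $N=\lceil n^{1/20}\rceil$ and the largest $m$ for which $3m\le k_j-k_{j-1}$ and $J\le n^{1/4}$. Assumption 2(i) gives $J\asymp\min(W_j,n^{1/4})$. Normalize the bumps to height one, so that $\mu=h\ge cn^{-3/10}$, and take $z^2=(\log n)/20$.

The right side of (11) is at least $n^{-1/30}$ for large $n$. Hence w.h.p. every group contains a good bump. Choose one from each group. The resulting $u$ has height $a=o(1)$ and slope
$$a/h\le Cn^{-1/20}\sqrt{\log n}=o(1),$$
so it is spare. By (12), $\Gamma(u)\ge cJ\log n\ge cv_j$.

*Gain of order $\min(W_j,V_j)$ for a large candidate.* Here $W_j\asymp k_j^2$. Apply Lemma A.2 with $q$ chosen so that $4pq^p\le k_j-k_{j-1}$ and $J:=q^{2p}\asymp\min(W_j,V_j)$. For the normalized bumps, $\mu=1/J$ and $n\mu\ge cn^{1/(p+2)}$.

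Take $z=1$. By (11) and independence, w.h.p. at least $J/10$ bumps are good. The resulting $u$ has height $o(1)$ and slope
$$a/r\le Cc_3J^{1/2+1/p}n^{-1/2}\le Cc_3\ell_j .$$
For small $c_3$, this is at most $(1-1/\theta)\ell_j$, and hence at most both $\ell_j-\ell_{j-1}$ and $B_j$. So $u$ is spare, and (12) gives $\Gamma(u)\ge cJ$. ∎

### B.2 Proof of Theorem 2

The sequence $A_j$ is nonincreasing and $v_j$ is nondecreasing. If $j$ is critical and $j'>j$, then $nA_{j'-1}\le nA_j\le c_0v_{j'}$. Thus at most one index is critical.

Apply (10) with $f=\hat f_j$ and with $f^*$ a best approximation to $f_0$ in $\mathcal F_j$. The left side is nonnegative, so
$$nL_j\le nA_j+C\sqrt{nW_j\log n}\,\big(\sqrt{L_j}+\sqrt{A_j}\big)+CW_j\log n .$$
This proves (3).

Now let $j$ be noncritical. If $nA_j>c_0v_j$, then (4) or (5) follows from $L_j\ge A_j$. Otherwise $j\ge2$ and $nA_{j-1}\le c_0v_j$. In that case, let $f^*$ be a best approximation in $\mathcal F_{j-1}$. By Lemma B.1, $f^*+u\in\mathcal F_j$ for every spare $u$.

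Since $v_j\ge\log n$, inequality (9) gives $\Delta(f^*)\le c_1v_j/2$ w.h.p., provided $c_0$ is small enough in terms of $c_1$ and $\kappa$. Lemma B.4 and (8) then give, w.h.p.,
$$S(f^*)-S(\hat f_j)\ge c_1G_j/2. \tag{13}$$
We show that no network very close to $f_0$ can gain this much.

*Small candidates.* Suppose that $nL_j\le c_0v_j$. Then $n\|\hat f_j-f^*\|^2\le4c_0v_j$, and Lemma B.1 gives $\|\hat f_j-f^*\|_\infty=o(1)$. By (10), with $H=v_j$,
$$S(f^*)-S(\hat f_j)\le\{c_0+C\sqrt{c_0}+o(1)\}\,v_j .$$
For small $c_0$ this contradicts (13). Hence $nL_j>c_0W_j\log n$, which together with $L_j\ge A_j$ proves (4).

*Large candidates.* We may assume $nA_j\le\log^2n$, since otherwise (5) is immediate. Let $f^\dagger$ be a best approximation in $\mathcal F_j$. Here $v_j=n^{1/4}\log n$, so the single-function form of (10) gives $S(f^*)-S(f^\dagger)\le\{c_0+o(1)\}v_j$ w.h.p. Taking $c_0\le c_1/8$, we obtain from (13)
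$$S(f^\dagger)-S(\hat f_j)\ge\tfrac14c_1\min(W_j,V_j). \tag{14}$$

Suppose that $nL_j<\log^2n$, and put $u=\hat f_j-f^\dagger$. Then $\sqrt n\,\|u\|\le2\log n$, and Lemma B.1 gives $\|u\|_\infty\le n^{-c}$. By (10), centered at $f^\dagger$, the left side of (14) is at most
$$\log^2n+C\sqrt{W_j}\,\log^{3/2}n+Cn^{-c}W_j\log n+1/n=o(W_j).$$

For a second bound, use (8). By (9), $\Delta(f^\dagger)\le C\log^2n$ w.h.p. Apply Lemma B.3 with $1/\rho=\lceil \ell_jn(\log\log n)/V_j\rceil$. Since $(\ell_jn/V_j)^{p/2}=V_j\ell_j^{-p/2}$ and $\ell_j\ge\log^5n$, the left side of (14) is also at most
$$C\log^2n+CV_j\Big\{\log^2n\,\Big(\frac{\log\log n}{\ell_j}\Big)^{p/2}+\frac1{\log\log n}\Big\}=o(V_j).$$
These two bounds contradict (14), which proves (5). A union bound over the $O(\log n)$ candidates completes the proof. ∎

### B.3 Proofs of Theorem 1 and Corollary 3

Condition on the training sample, and let $j_0$ minimize $L_j$. Suppose that $L_j>(1+\eta)L_{j_0}$. The difference between the squared errors of $\hat f_j$ and $\hat f_{j_0}$ at one validation point has mean at least $\eta L_j/2$. As in Lemma B.2, its $s$th absolute moment is at most $s!\,C^sL_j$ for $s\ge2$. Bernstein's inequality gives
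$$\Pr(\hat\jmath=j\mid\text{training sample})\le e^{-c\eta^2n_2L_j}. \tag{15}$$

Let $j^*$ be the critical index and put $W_*=W_{j^*}$. If there is none, put $j^*=0$ and $W_*=1$. Set $w=\min(W_*,\log n)$. On the event of Theorem 2,
$$nL_j\ge c\max(j,w)\log n\qquad(j\ne j^*). \tag{16}$$
For large candidates, this follows from (5) and $M\le C\log n$. For small ones it follows from (4), using $W_j\ge j$, $W_j\ge W_*$ when $j>j^*$, and $nA_j>c_0v_{j^*}$ when $j<j^*$.

If a critical index exists and differs from $j_0$, then also $nL_{j^*}\ge nL_{j_0}\ge cw\log n$. Summing a geometric series, we find that whenever $a\omega_n$ exceeds a suitable constant,
$$\sum_{j\ne j_0}e^{-an_2L_j}\le2e^{-ca\omega_nw}. \tag{17}$$
Inequalities (15) and (17), with $\kappa=1$, prove (1) when $\eta^2\omega_n$ is large enough. Otherwise (1) holds by enlarging $C$.

To prove (2), put
$$\delta_n=n^{-1}(W_*\log n)^{-p-3}.$$
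Since $W_*\le Cn^{2K}$, we can fix $\kappa$ in advance so that $n^{-\kappa}=o(\delta_n)$. Use (15), (17), $L_j\le9$ and $xe^{-x}\le e^{-x/2}$. For fixed $\eta$ and large $n$, they give
$$EL_{\hat\jmath}\le(1+\eta)E\min_jL_j+\frac{C\log n}{\eta^2n}\,e^{-c\eta^2\omega_nw}+9n^{-\kappa}.$$
We have $\log(W_*\log n)\le Cw\log\log n$ and $\omega_n/\log\log n\to\infty$, so the last two terms are $o(\delta_n)$. It remains to show that $E\min_jL_j\ge c\delta_n$.

By (16), it suffices to prove that $\Pr(L_{j^*}\ge\delta_n)\ge1/4$ when a critical index exists. This is immediate if $A_{j^*}\ge\delta_n$. Otherwise, let $f^*$ be a best approximation in $\mathcal F_{j^*}$ and put $\tau=1/(4\sqrt K)$.

By Lemma B.1, clipping is inactive for $f^*$. Moving its output bias shows that $f^*+u\in\mathcal F_{j^*}$ for one of the two constants $u=\pm\tau/\sqrt n$. By the Berry–Esseen theorem, $\Gamma(u)\ge2\tau^2$ with probability at least $1-\Phi(1/2)-o(1)>0.3$. By Markov's inequality, $\Delta(f^*)\le\tau^2$ with probability $1-o(1)$. On these events, (8) gives
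$$S(f^*)-S(\hat f_{j^*})\ge\tau^2 .$$

On the other hand, $L_{j^*}<\delta_n$ implies $\|\hat f_{j^*}-f^*\|^2\le4\delta_n$. Lemma B.1 then gives $\|\hat f_{j^*}-f^*\|_\infty W_*\log n=o(1)$, and (10) bounds the same difference by $o(1)$. Hence $\Pr(L_{j^*}\ge\delta_n)\ge1/4$ for large $n$. Since $\eta$ was arbitrary, (2) follows.

In Corollary 3, the index $j$ is critical for large $n$, and (3) gives $L_j\le CW_j\log n/n$. Smaller candidates have loss at least the constant $A_{j-1}>0$. By (4) and (5), larger candidates have loss greater than $2L_j$ if $C_*$ is large enough. Now apply (1) with $\eta=1$. ∎

### B.4 Proof of Theorem 4

Among members of $\mathcal F_1$ bounded by one, choose a function with the largest number of kinks along the first coordinate axis. Halve it, and add a small bump of the form (6) inside one of its linear pieces. The result $f^\circ$ lies in $\mathcal F_2\setminus\mathcal F_1$ and is bounded by one.

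For $t\in[0,1]$ we have $tf^\circ\in\mathcal F_2$. Its distance to $\mathcal F_1$ varies continuously from zero to a positive number. For large $n$, we can therefore choose $f_0=t_nf^\circ$ with $A_1=2CW_2\log n/n$, where $C$ is the constant in (3). With probability tending to one,
$$2L_2\le L_1=O(\log n/n).$$

Let $g_j\in\mathbb R^{n_2}$ list the values of $\hat f_j-f_0$ at the validation inputs, and let $|\cdot|$ be the Euclidean norm. Given such a training sample, $E|g_j|^2=n_2L_j=O(1)$. So, for some constant $C'$, we have $|g_1|+|g_2|\le C'$ with conditional probability at least $1/2$.

Candidate 1 is selected when $|g_1|^2-|g_2|^2\le2\langle\varepsilon^v,g_1-g_2\rangle$, where $\varepsilon^v$ is the vector of validation errors. The left side is at most $C'|g_1-g_2|$. This event therefore has conditional probability at least $1-\Phi(C'/(2\sigma))>0$. ∎

### B.5 Proof of Theorem 5

Let $\mathbb H$ be the $L^2$ Sobolev space of order $p$ on the cube. It is a Hilbert space, embeds continuously in the continuous functions and compactly in $L^2$, and satisfies $\|g^2\|_{\mathbb H}\le C\|g\|_{\mathbb H}^2$. Constants in this proof may depend on the classes, the design density and $\sigma$. We first claim that
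$$\|f-f'\|_{\mathbb H}\le C\|f-f'\|\qquad(f,f'\in\mathcal G_2). \tag{18}$$

Write $g_\vartheta=f-f'$, where the pair of parameters $\vartheta$ ranges over a compact box. The map $(\vartheta,x)\mapsto g_\vartheta(x)$ is analytic. By Cauchy's estimates, $\vartheta\mapsto g_\vartheta$ is analytic with values in $\mathbb H$. If (18) fails, then the semianalytic set
$$\{(\vartheta,s):\ \vartheta\text{ is in the box},\ \|g_\vartheta\|^2<s\|g_\vartheta\|_{\mathbb H}^2\}$$
has a point $(\vartheta_0,0)$ in its closure.

The curve selection lemma (Łojasiewicz, 1965) states that any point in the closure of a semianalytic set is the value at $t=0$ of an analytic curve lying in that set for small $t>0$. Along such a curve, $g_{\vartheta(t)}=t^m\{h+o(1)\}$ in $\mathbb H$, for some integer $m\ge0$ and some $h\ne0$. The ratio of the two norms tends to $\|h\|/\|h\|_{\mathbb H}>0$. This contradicts $s(t)\to0$ and proves (18).

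Point evaluations are uniformly bounded linear functionals on $\mathbb H$. Computing the second moment of a sum of independent centered vectors in $\mathbb H$ therefore gives
$$E\sup_{\|g\|_{\mathbb H}\le1}\Big|\sum_i\varepsilon_ig(X_i)\Big|+E\sup_{\|g\|_{\mathbb H}\le1}\Big|\sum_i\{g(X_i)^2-\|g\|^2\}\Big|\le C\sqrt n .$$
Combine this with (18). There is a constant $C_1$ such that, for any $f_0\in\mathcal G_2$ and large $n$, with probability at least $1/2$,
$$|S(f)-S(f_0)-t_f^2|\le t_f^2/2+C_1t_f\quad\text{for all }f\in\mathcal G_2, \tag{19}$$
where $t_f=\sqrt n\,\|f-f_0\|$.

As in B.4, choose $f_0=t_nf^\circ$ at distance $(2C_1+1)/\sqrt n$ from $\mathcal G_1$. Put $\xi_j=\sqrt n(\hat f_j-f_0)$. On the event (19),
$$\|\xi_2\|\le2C_1,\qquad 2C_1+1\le\|\xi_1\|\le C .$$
Thus $\|\xi_1-\xi_2\|\ge1$, and by (18) both functions lie in a fixed ball of $\mathbb H$.

Take a finite $\delta$-net of this ball in the norm $\|\cdot\|$, with $\delta=1/(8\sqrt R)$. The net points nearest to $\xi_1$ and $\xi_2$ are at least $3/4$ apart, so $\xi_{\tilde\jmath}$ is at distance at least $3/8$ from one of them. Hence, for some nonrandom net point $h$, the event
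$$\mathcal E=\Big\{\min_j\|\xi_j-h\|\le\delta,\quad\|\xi_{\tilde\jmath}-h\|\ge3/8\Big\}$$
has probability bounded away from zero under $f_0$.

Now change the regression function to $f_0+h/\sqrt n$, which is bounded by one for large $n$. For this target, $L_{\tilde\jmath}>R\min_jL_j$ on $\mathcal E$. Let $P_0$ and $P_h$ be the two laws of the full sample. By the Cauchy–Schwarz inequality and $n_2=O(n)$,
$$P_0(\mathcal E)^2\le P_h(\mathcal E)\,\big\{Ee^{h(X)^2/(n\sigma^2)}\big\}^{n+n_2}\le C\,P_h(\mathcal E).$$
So $P_h(\mathcal E)$ is also bounded away from zero. ∎
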